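# One Vertical Dashpot Suppresses Small Smooth 3-D Vibrations of Almost Every Hookean Cable with Payload If and Only If Their Angular Momentum Is Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** A payload hangs on a heavy elastic cable of fixed length. The top of the cable can move only vertically, and the only control is a vertical dashpot there. In the linearized model the lateral vibrations are undamped, and no vertical force can reach them. We study the geometrically exact three-dimensional model with Hooke's law, without current or other damping. The results hold for every positive dashpot gain and for almost every payload mass and axial stiffness with static strain below one. For each $\delta>0$, smooth compatible data that are small in a high Sobolev norm, and whose angular momentum $J$ about the vertical is zero, give global solutions that decay like $t^{-1/2+\delta}$. The exponent $1/2$ is sharp for this feedback. If $J\ne0$, no vertical force can bring the cable to rest, but the dashpot lowers the vibration energy to $O(|J|^{1-2\delta})$ by time $1/|J|$. The proof combines a nonlinear Fermi golden rule for infinitely many modes with a modified energy estimate for the quasilinear system.

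**Index Terms:** wave PDE, quasilinear hyperbolic system, boundary control, underactuation, vibration control.

## I. Introduction

*a) Cables in deep-sea construction:* Equipment is lowered to the seafloor on long cables that vibrate both axially and laterally. Böhm et al. [1] controlled the two motions separately. Wang and Krstic [2] derived a coupled nonlinear planar model with time-varying length, and exponentially stabilized its linearization by observer-based backstepping. Their design uses two actuators and two sensors at the crane, and it was applied to the nonlinear model in simulation.

The nonlinear model of [2] contains an effect that disappears on linearization about the vertical position: lateral motion stretches the cable and so emits axial waves. We ask whether absorbing these waves is enough to stop the cable. If it is, the horizontal actuator and the observer can be dispensed with, at the price of slower decay.

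*b) Boundary control of nonlinear strings:* The standard stabilization results for quasilinear hyperbolic systems [3], [4] start from an exponentially stable linearized closed loop. The recent treatment of the planar elastic string in [5] damps both wave families. Indirect damping through a linear coupling is also well developed; see [6]. None of these applies here, because the lateral part of the linearization is decoupled and conserves energy.

Nonlinear terms can restore controllability that the linearization lacks [7], [8], by means of open-loop inputs. Tension has been used as an active bilinear input [9], [10]. In that setting the tension is assigned directly and the lateral state is fed back.

*c) Damping through nonlinear coupling:* The closest mechanism is the radiation damping of Soffer and Weinstein [11], extended to finitely many modes in [12]. There, discrete modes lose energy through a nonlinear resonance whose coefficient must not vanish (the Fermi golden rule). Decay on a finite-dimensional center manifold of a boundary-damped equation is proved in [13]. Infinitely many slowly decaying modes are treated in [14], for a semilinear equation in which the nonlinear damping is given explicitly. Nonlinear coupling to a damped component can also fail to produce decay [15].

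The cable has three further difficulties. Its infinitely many undamped frequencies are asymptotically equally spaced, and hence almost resonant. Its equations are quasilinear, and the axial response, which modulates the lateral wave speed, is not integrable in time. Finally, each lateral frequency is double, and a circularly polarized mode emits no axial wave.

*d) Contribution:* We treat a taut Hookean cable of fixed length with positive weight, without current or distributed damping. Items 1–3 concern small smooth compatible data, under two spectral assumptions.

1. If $J=0$, a vertical dashpot of any positive gain gives a global smooth solution that decays like $t^{-1/2+\delta}$ (Theorem 1). This includes all planar motions and all releases from rest.
2. If $J\neq0$, no vertical force brings the cable to rest (Theorem 2). The dashpot still drives the energy almost down to the unavoidable order $|J|$ (Theorem 1).
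3. The exponent $1/2$ cannot be improved for any of the decaying solutions that has a lateral component (Theorem 2).
4. The spectral assumptions hold for almost every payload mass and stiffness with static strain below one (Lemma 1).

Besides the golden rule of [11], we borrow normal forms [16], their modified-energy version for quasilinear equations [17], and the pairing of a decaying low norm with a controlled high norm [18]. The new steps are an identity which makes $J$ the only obstruction to dissipation, the monotonicity of all Sobolev energies at quartic order, the cancellation in the highest-order estimate, and the verification of infinitely many golden rule conditions.

**Table I. Comparison with related results.**

| | Model in the theorem | Undamped modes of the linearized (closed-loop) system | Decay |
|---|---|---|---|
| [2] | linear planar cable, varying length, two inputs | none | exponential |
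| [3], [4] | quasilinear hyperbolic | none | exponential |
| [11]–[13] | semilinear dispersive | finitely many discrete modes | by nonlinear effects |
| This paper | quasilinear 3-D cable, fixed length, one input | infinitely many | $t^{-1/2+\delta}$ if $J=0$ |

*e) Organization:* Section II gives the model and the assumptions. Section III expresses the axial motion through the lateral modes. Section IV proves two energy estimates, and Section V derives the main theorems from them. Section VI concludes. The Appendix proves Lemma 1.

*f) Notation:* Integrals without limits are over $x\in[0,1]$, and $\|\cdot\|$ is the $L^2$ norm. We put $|h|_q=\sum_{i+i'\le q}\|\partial_t^i\partial_x^{i'}h\|$ and $|h|_\partial=|h(0)|+|h(1)|$. The dot product is bilinear, also on $\mathbb C^2$, and $\wedge$ is the determinant of two horizontal vectors.

## II. Problem Formulation

### A. Modeling

Choose units in which the unstretched length and the mass per unit length equal one. The payload is at $x=0$ and the crane is at $x=1$. Let $\mu>0$ be the payload mass, $T_0>0$ its submerged weight, $g>0$ the submerged weight of the cable per unit length, and $c^2$ the axial stiffness.

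Let $r(x,t)\in\mathbb R^3$ be the position, $n$ the contact force, $N=|n|>0$ the tension, $\tau=n/N$ the tangent, and $e_3$ the upward unit vector. The geometrically exact equations [19] are

$$r_{tt}=n_x-ge_3,\qquad r_x=c^{-2}n+\tau,\qquad \mu r_{tt}(0,t)=n(0,t)-T_0e_3.\tag{1}$$

The vertical equilibrium $\bar r$ has tension $T(x)=T_0+gx$. Write

$$r=\bar r+ue_3+w,\qquad n=(T+s)e_3+f,$$

with $w$ and $f$ horizontal. At the crane,

$$w(1,t)=0,\qquad s(1,t)=U(t).\tag{2}$$

The control law is

$$U(t)=-\kappa u_t(1,t),\qquad\kappa>0.\tag{3}$$

The state is $Z=(u_t,s,w_t,f)$, and its axial part is $X=(u_t,s)$. The angular momentum about the vertical is

$$J=\int w\wedge w_t+\mu\,w(0,t)\wedge w_t(0,t).\tag{4}$$

It is conserved for every input $U$. Indeed, $w(1,t)=0$ and $w_x$ is parallel to $f$, so $\dot J=-\int w_x\wedge f=0$.

### B. Reformulated plant

With $v=r_t$ and $\tilde n=n-Te_3$, the cable equations form the symmetric hyperbolic system

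$$v_t=\tilde n_x,\qquad \mathcal C\tilde n_t=v_x,\qquad \mathcal C=c^{-2}I+N^{-1}(I-\tau\tau^T).\tag{5}$$

Put $d=(c^{-2}+T^{-1})^{-1}$. In components, the closed loop is

$$u_{tt}=s_x,\quad u_x=c^{-2}s-P,\quad \mu u_{tt}(0)=s(0),\quad s(1)=-\kappa u_t(1),\tag{6}$$

$$w_{tt}=f_x,\quad w_x=f/d-F,\quad \mu w_{tt}(0)=f(0),\quad w(1)=0,\tag{7}$$

where $P=1-(T+s)/N$ and $F=f(N-T)/(NT)$. Up to smooth functions of $(x,Z)$ that vanish to third order at $Z=0$,

$$P=\frac{|f|^2}{2T^2},\qquad N-T=s+\frac{|f|^2}{2T}.\tag{8}$$

We call initial data *admissible* if they are smooth and satisfy the compatibility conditions of all orders. Every $Z(\cdot,0)\in C_c^\infty(0,1)$ with $N>0$ is an example.

We use the standard local theory of one-dimensional hyperbolic systems with noncharacteristic boundary [20], [3]. Small admissible data give a unique smooth solution, which continues as long as $\|Z\|_{H^2}$ stays small. In that theory the payload equation enters as the velocity condition $v(0,t)=v(0,0)+\mu^{-1}\int_0^t\tilde n(0,t')dt'$, whose integral term is of lower order.

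### C. Linearization

Setting $P=F=0$ decouples (7) from the input. The lateral frequencies $0<\omega_1<\omega_2<\cdots$ and the force modes $\psi_j$ are given by

$$-d\psi_j''=\omega_j^2\psi_j,\quad \psi_j(0)=\mu\psi_j'(0),\quad \psi_j'(1)=0,\quad \int\psi_j^2/d=1.\tag{10}$$

By Sturm–Liouville theory, $\omega_j$ is comparable to $j$, and the $\psi_j$ are uniformly bounded and form an orthonormal basis of $L^2(dx/d)$. The velocity modes $\phi_j=-\psi_j'/\omega_j$ form an orthonormal basis of $L^2\times\mathbb R$ with the squared norm $\int\phi^2+\mu\phi(0)^2$.

From now on, mode indices range over $\mathbb Z\setminus\{0\}$, with $\omega_{-j}=-\omega_j$ and $\psi_{-j}=\psi_j$. The asymptotic spacing of the frequencies is $\alpha=\pi/\int d^{-1/2}$. A quadruple of indices is *paired* if it is a permutation of some $(j,-j,l,-l)$.

**Assumption 1.** There is $c_0>0$ such that

$$\operatorname{dist}(\omega_j+\omega_l,\alpha\mathbb Z)\ge c_0(|j|+|l|)^{-3}\quad\text{if }j+l\ne0,\tag{11}$$

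$$|\omega_{j_1}+\dots+\omega_{j_4}|\ge c_0\big(\max_i|j_i|\big)^{-3}\quad\text{if }(j_1,\dots,j_4)\text{ is not paired}.\tag{12}$$

**Assumption 2.** There is $c_0>0$ such that $|G_{jl}|\ge c_0(j+l)^{-17}$ for all $j,l\ge1$, where

$$G_{jl}=\int(\sin\xi x+\mu\xi\cos\xi x)\frac{\psi_j\psi_l}{T^2}\,dx,\qquad \xi=\frac{\omega_j+\omega_l}{c}.\tag{13}$$

Neither assumption involves $\kappa$.

**Lemma 1.** *Fix $T_0,g>0$. Assumptions 1 and 2 hold for Lebesgue-almost every $(\mu,c)$ with $\mu>0$ and $c^2>T(1)$.*

*Proof.* See the Appendix. ∎

**Remark 1.** The ratio $T(1)/c^2$ is the largest static strain. For the data in [2] it is about $0.004$.

## III. Axial Response

Assumptions 1 and 2 are in force throughout Sections III and IV.

### A. A priori setting

Let $m$ be a large integer and $k=m+10$. Consider admissible data with $\|Z(\cdot,0)\|_{H^k}\le\epsilon<1$. Define

$$\theta=\epsilon^{-2}+t,\quad \Lambda=(1+\epsilon^2t)^{\frac1{2m+36}},\quad b=\theta^{-1/2},\quad a=\theta^{-9/20},\quad\nu=\tfrac1{400},$$

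$$H_q=\epsilon\Lambda^{q-m}\theta^{(q-m)_+/200},\qquad H=H_k.$$

Roughly, $b$ is the size of the low norms and each derivative costs a factor $\Lambda$. The weight $a$ is a cruder size, used for error terms. Note that

$$H_0^2=\Lambda^{36}/\theta,\qquad \Lambda^{2m}\le\epsilon^2\theta,\qquad H_{k-1}\le\theta^{-2\nu}H.\tag{14}$$

In Sections III and IV we work on a time interval starting at $0$ on which

$$|Z|_q\le KH_q,\qquad 0\le q\le k.\tag{15}$$

We choose $m$ first, then $K$, and finally $\epsilon$ small.

We use two kinds of inequality.

- $A\lesssim B$ means $A\le CB$, with $C$ independent of $K$, $\epsilon$ and $t$.
- $A\preceq B$, also written $A=O(B)$ in Sections III–V, means $|A|\le C\Lambda^{C_0}B$. Here $C$ may also depend on $K$, but **the exponent $C_0$ is an absolute constant, independent of $m$.**

We take $m\ge C_0/\nu$ for the largest $C_0$ that occurs. Then $\Lambda^{C_0}\le\theta^{\nu/2}$. Thus $A\preceq\theta^{-\nu}B$ implies $A=o(B)$ as $\epsilon\to0$, uniformly in $t$. By (14), $H_q\preceq b\Lambda^q$ for $q\le m$, and $H_q\preceq a\Lambda^q$ for $q\le k$.

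*Norms and products.* In a product of derivatives of $Z$ of total order at most $k+2$, all factors but one have order below $m$. These factors are uniformly small. Using (5) to exchange $\partial_t$ and $\partial_x$, induction on $q$ gives

$$|Z|_q\lesssim\|Z\|_{H^q},\qquad |Z|_q\lesssim\sum_{i\le q}\|\partial_t^iZ\|\qquad(q\le k).\tag{16}$$

Suppose next that $\max q_i\le q\le k$ and $\sum q_i\le q+2$. Estimate the highest factor in $L^2$, and the others by $\|\partial^{q_i}Z\|_\infty\lesssim KH_1\Lambda^{q_i}$. Since $H_1\le1$ and $H_1\preceq b$,

$$\|\partial^{q_1}Z\cdots\partial^{q_p}Z\|\preceq\begin{cases}bH_q,&p\ge2,\\ b^2H_q,&p\ge3.\end{cases}\tag{17}$$

*Energy identities.* For $q\le k$ put $\mathbf v=\partial_t^qv$ and $\mathbf n=\partial_t^q\tilde n$. They satisfy the same linear boundary conditions as $(v,\tilde n)$, and

$$\mathbf v_t=\mathbf n_x,\qquad \mathcal C\mathbf n_t=\mathbf v_x-S,\qquad \|S\|\preceq bH_q,\tag{18}$$

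where $S=[\partial_t^q,\mathcal C]\tilde n_t$. With $\mathsf e=\frac12(|\mathbf v|^2+\mathbf n\cdot\mathcal C\mathbf n)$, we have

$$\mathsf e_t=(\mathbf v\cdot\mathbf n)_x+\tfrac12\mathbf n\cdot\mathcal C_t\mathbf n-\mathbf n\cdot S,\tag{19}$$

$$(\mathbf v\cdot\mathcal C\mathbf n)_t=\mathsf e_x-\tfrac12\mathbf n\cdot\mathcal C_x\mathbf n+\mathbf v\cdot(\mathcal C_t\mathbf n-S).\tag{20}$$

Let $E_q=\int\mathsf e+\frac\mu2|\mathbf v(0)|^2$. Since $\mu\mathbf v(0)=\partial_t^{q-1}\tilde n(0)$ for $q\geq1$, the sum $\sum_{q\le k}E_q$ is comparable to $|Z|_k^2$. Identity (19) gives $\dot E_q\lesssim K\epsilon|Z|_k^2$. By Gronwall's inequality,

$$|Z|_k\lesssim\epsilon\qquad\text{for }t\le t_0:=\epsilon^{-1/2}.\tag{21}$$

Multiplying (20) by $2x-1$ and integrating gives the trace bound

$$\int_{t-1}^t|(\mathbf v,\mathbf n)|_\partial^2\,dt'\preceq H_q^2.\tag{22}$$

### B. Size of the axial motion

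Consider the scalar linear system

$$\begin{aligned}&y_t=\sigma_x+h_1,&& c^{-2}\sigma_t=y_x+h_2,\\ &\mu y_t(0)=\sigma(0)+h_3,&& \sigma(1)+\kappa y(1)=h_4.\end{aligned}\tag{23}$$

**Lemma 2.** *There are $\lambda_0>0$ and a quadratic form $V$, equivalent to $\|(y,\sigma)\|^2+y(0)^2$, such that*

$$\dot V+\lambda_0\big(V+|(y,\sigma)|_\partial^2\big)\lesssim\sqrt V\,(\|h_1\|+\|h_2\|+|h_3|)+h_4^2.\tag{24}$$

*Proof.* Put $e_0=\frac12(y^2+\sigma^2/c^2)$ and

$$V=\int e_0+\frac\mu2y(0)^2+\frac{\delta_0}{c^2}\int(1+x)y\sigma.$$

Apart from the terms containing $h_1,h_2,h_3$,

$$\dot V=-\kappa y(1)^2+y(1)h_4+\delta_0\Big(2e_0(1)-e_0(0)-\int e_0\Big).$$

Insert $\sigma(1)=h_4-\kappa y(1)$ and take $\delta_0$ small. ∎

We shall integrate (24) over $[t/2,t]$, with $t\ge t_0/2$. On this interval each weight varies by a bounded factor. Also $\theta\lesssim t^4$, so an initial value $V(t/2)\preceq\theta^2$ contributes only $O(\theta^{-20})$. Suppose the inputs are $O(B)$ in $L^2$ on each unit time interval, where $B\ge\theta^{-10}$ is a product of weights. Then $\sqrt{V(t)}$ and the $L^2(t-1,t)$ norms of the traces are $O(B)$.

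**Lemma 3.** *For $t\ge t_0/2$ and $q\le k$,*

$$|X|_q\preceq bH_q,\qquad |F|_q\preceq b^2H_q.\tag{25}$$

*The tangential components $y=\tau\cdot\mathbf v$ and $\sigma=\tau\cdot\mathbf n$ solve (23), with $y,\sigma,h_1,h_2=O(bH_q)$ in $L^2(0,1)$. The traces of $y$ and $\sigma$ are $O(bH_q)$ in $L^2(t-1,t)$.*

*Proof.* Since $\mathcal C\tau=c^{-2}\tau$, equation (18) gives (23) with

$$h_1=\tau_t\cdot\mathbf v-\tau_x\cdot\mathbf n,\qquad h_2=c^{-2}\tau_t\cdot\mathbf n-\tau_x\cdot\mathbf v-\tau\cdot S,$$

$$h_3=\mu\,\tau_t\cdot\mathbf v|_{x=0},\qquad h_4=(\tau-e_3)\cdot(\mathbf n+\kappa\mathbf v)|_{x=1}.$$

The function $\tau-e_3$ and its first derivatives are $O(b)$. By (18) and (22), all inputs are $O(bH_q)$, and Lemma 2 gives the claims on $(y,\sigma)$.

Hence $\partial_t^qX=(y,\sigma)+O(bH_q)=O(bH_q)$ in $L^2$. By (6),

$$|X|_q\lesssim\sum_{i\le q}\|\partial_t^iX\|+|P|_q,$$

and $|P|_q\preceq bH_q$ by (17). This proves the first bound in (25).

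It follows that (17) gains a further factor $b$ when one factor is a derivative of $s$. Since $F$ is a combination of $sf$ and $|f|^2f$ with smooth coefficients, the second bound follows. ∎

### C. Modal expansion

For $j\ge1$ define

$$\hat f_j=\int f\psi_j/d,\qquad \hat v_j=\int w_t\phi_j+\mu w_t(0)\phi_j(0),\qquad \zeta_j=\tfrac12(\hat f_j-\mathrm i\hat v_j)\in\mathbb C^2,$$

and put $\zeta_{-j}=\bar\zeta_j$. Integration by parts in (7) gives

$$\dot\zeta_j=\mathrm i\omega_j\zeta_j+F_j^{(1)},\qquad F_j^{(i)}:=\tfrac12\int\psi_j\,\partial_t^iF.\tag{26}$$

The lateral energies are

$$\mathcal E_q=\sum_j|\partial_t^q\zeta_j|^2=\frac12\int\Big(|\partial_t^qw_t|^2+\frac{|\partial_t^qf|^2}d\Big)+\frac\mu2|\partial_t^qw_t(0)|^2.$$

They satisfy

$$\dot{\mathcal E}_q=\int\partial_t^qf\cdot\partial_t^{q+1}F.\tag{27}$$

The $\zeta_j$ need not decay quickly in $j$, because the compatibility conditions are nonlinear. We therefore use the corrected amplitudes

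$$z_j=(\mathrm i\omega_j)^{1-k}\partial_t^{k-1}\zeta_j.$$

We also need the axial response to a pair of modes. Put $\Omega_{jl}=\omega_j+\omega_l$ and $\gamma_{jl}=\psi_j\psi_l/(2T^2)$. Let $(y_{jl},\sigma_{jl})$ solve, with $\Omega=\Omega_{jl}$,

$$\mathrm i\Omega y=\sigma',\quad \mathrm i\Omega(c^{-2}\sigma-\gamma_{jl})=y',\quad \mathrm i\Omega\mu y(0)=\sigma(0),\quad \sigma(1)=-\kappa y(1).\tag{28}$$

Apply Lemma 2 to the real and imaginary parts of $(y,\sigma)e^{\mathrm i\Omega t}$. This gives uniqueness for (28), hence existence, and an $L^2$ bound $\lesssim|\Omega|$. The equations then give $\|(y_{jl},\sigma_{jl})\|_\infty\lesssim(1+|\Omega|)^2$. Finally, put $\rho_{jl}=\sigma_{jl}+T\gamma_{jl}$.

**Lemma 4.** *For $t\ge t_0/2$ and $q\le k-2$,*

$$\sum_j|\omega_j|^q|z_j|\preceq H_{q+2}\preceq a\Lambda^q,\tag{29}$$

$$\sum_j|\partial_t^q\zeta_j-(\mathrm i\omega_j)^qz_j|+\sum_j|\omega_j|^q|\dot z_j-\mathrm i\omega_jz_j|\preceq a^2.\tag{30}$$

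*For $t\ge t_0$ and $q\le m+1$, uniformly in $x$,*

$$\partial_t^qf=\sum_j(\mathrm i\omega_j)^q\psi_jz_j+O(a^2),\tag{31}$$

$$\partial_t^q(N-T)=\sum_{j,l}(\mathrm i\Omega_{jl})^q\rho_{jl}\,z_j\cdot z_l+O(a^3\Lambda^q).\tag{32}$$

*Proof.* Differentiating (26) repeatedly gives

$$\partial_t^q\zeta_j-(\mathrm i\omega_j)^qz_j=-\sum_{i=q+1}^{k-1}(\mathrm i\omega_j)^{q-i}F_j^{(i)},\qquad \dot z_j-\mathrm i\omega_jz_j=(\mathrm i\omega_j)^{1-k}F_j^{(k)}.$$

By (25), each sequence $F^{(i)}$ has $\ell^2$ norm $\preceq b^2H\preceq a^2$. Since $\sum\omega_j^{-2}<\infty$, the Cauchy–Schwarz inequality gives (30). It also bounds the sum in (29) by $C\sqrt{\mathcal E_{q+1}}+O(a^2)\preceq H_{q+2}$.

Since $f=\sum\psi_j\zeta_j$, (31) follows, in fact for all $q\le k-2$ and $t\ge t_0/2$. By (8), (17) and the Leibniz rule,

$$\partial_t^qP=\sum_{j,l}(\mathrm i\Omega_{jl})^q\gamma_{jl}\,z_j\cdot z_l+O(a^3\Lambda^q)\qquad(q\le m+3).$$

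For $q\le m+2$, consider the difference

$$\Delta_q=\partial_t^qX-\sum_{j,l}(\mathrm i\Omega_{jl})^q(y_{jl},\sigma_{jl})\,z_j\cdot z_l.$$

It solves (23) with $h_4=0$. The other inputs come from the error in the expansion of $\partial_t^{q+1}P$ and from the terms $\dot z_j-\mathrm i\omega_jz_j$. By (29) and (30), they are $O(a^3\Lambda^q)$. Lemma 2 gives $\|\Delta_q\|\preceq a^3\Lambda^q$ for $t\ge t_0$.

The $x$-derivative of the second component of $\Delta_q$ is the first component of $\Delta_{q+1}$. So for $q\le m+1$ the second component obeys the same bound in $L^\infty$. Together with (8) and (31), this proves (32). ∎

## IV. Energy Estimates

### A. Lateral energies up to order $m$

At quartic order, the dashpot lowers all the energies $\mathcal E_q$ at once.

**Lemma 5.** *For $q\le m$ and $t\ge t_0$ there is a real function $Q_q=O(a^4\Lambda^{2q})$ such that*

$$\frac d{dt}(\mathcal E_q-Q_q)=-\mathcal D_q+O(a^5\Lambda^{2q}),\tag{33}$$

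*where, with $\delta_{jl}$ the Kronecker symbol,*

$$\mathcal D_q=\kappa\sum_{j+l\ne0}(2-\delta_{jl})\frac{\omega_j^{2q+1}+\omega_l^{2q+1}}{\omega_j+\omega_l}\,|y_{jl}(1)|^2\,|z_j\cdot z_l|^2\ge0.\tag{34}$$

*Moreover,*

$$\mathcal D_0\gtrsim\sum_{j,l\ge1}(j+l)^{-34}|z_j\cdot z_l|^2.\tag{35}$$

*Proof.* Write

$$F=\frac{f(N-T)}{T^2}-\frac{f(N-T)^2}{NT^2},$$

and insert (31) and (32) into (27). The second term contributes only to the error. We obtain

$$\dot{\mathcal E}_q=\sum_{j_1,\dots,j_4}\Gamma_{j_1j_2j_3j_4}\,(z_{j_1}\cdot z_{j_2})(z_{j_3}\cdot z_{j_4})+O(a^5\Lambda^{2q}),$$

$$\Gamma_{j_1j_2j_3j_4}=2(\mathrm i\omega_{j_4})^q\big(\mathrm i(\omega_{j_1}+\omega_{j_2}+\omega_{j_3})\big)^{q+1}\int\rho_{j_1j_2}\gamma_{j_3j_4}.$$

Let $Q_q$ be the same sum over the quadruples that are not paired, with each term divided by $\mathrm i(\omega_{j_1}+\dots+\omega_{j_4})$. By (12), its coefficients are

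$$\lesssim|j_4|^{q+3}\max(|j_1|,|j_2|,|j_3|)^{q+6}.$$

Since $q+6\le k-2$, (29) gives $Q_q=O(a^4\Lambda^{2q})$. By (30), $\dot Q_q$ equals the unpaired part of the sum up to $O(a^5\Lambda^{2q})$. The paired part and $Q_q$ are real, as one sees by changing the signs of all indices.

On paired quadruples,

$$\Gamma_{j_1j_2j_3j_4}=-2\mathrm i\,\omega_{j_4}^{2q+1}\int\rho_{j_1j_2}\gamma_{j_3j_4}.$$

Symmetrize in $j_3$ and $j_4$. The terms with $j_3+j_4=0$ cancel. In the other terms, $(j_1,j_2)$ is a permutation of $(-j_3,-j_4)$. Since $\rho_{-j,-l}=\bar\rho_{jl}$ and $\gamma_{jl}$ is real, the paired part equals

$$-\sum_{j+l\neq0}(2-\delta_{jl})(\omega_j^{2q+1}+\omega_l^{2q+1})\,|z_j\cdot z_l|^2\,\operatorname{Im}\int\sigma_{jl}\gamma_{jl}.$$

Integrating $\operatorname{Re}(\sigma\bar y)'$ and using (28) gives

$$\Omega_{jl}\operatorname{Im}\int\sigma_{jl}\gamma_{jl}=\kappa|y_{jl}(1)|^2.$$

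This proves (33). Each term of (34) is nonnegative because odd powers are increasing.

For $j,l\ge1$, put $\sigma^0=\sin\xi x+\mu\xi\cos\xi x$ and $y^0=(\sigma^0)'/(\mathrm i\Omega_{jl})$. This pair solves the homogeneous equations in (28) and the condition at $x=0$. Integrating $(y_{jl}\sigma^0-y^0\sigma_{jl})'$ gives

$$y_{jl}(1)\big(\sigma^0(1)+\kappa y^0(1)\big)=-\tfrac{\mathrm i}2\Omega_{jl}G_{jl}.$$

The factor in parentheses has modulus $\lesssim\Omega_{jl}$. So $|y_{jl}(1)|\gtrsim|G_{jl}|$, and Assumption 2 yields (35). ∎

### B. Energy of highest order

Lemma 5 loses derivatives, so $E_k$ needs a different argument. A direct estimate would give a growth rate of order $b^2=1/\theta$, which is not integrable. We remove the terms of this size one by one.

**Lemma 6.** *For $t\ge t_0$, we have $E_k\preceq\theta^{-\nu}H^2$.*

*Proof.* Take $q=k$ in (18)–(20) and in Lemma 3. Put

$$\mathbf f=\partial_t^kf,\qquad\mathbf w=\partial_t^kw,\qquad\mathbf g=\partial_t^{k-1}f.$$

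The functions $\mathbf w$ and $\mathbf g$ are components of $\partial_t^{k-1}Z$, and $\mu\mathbf v(0)=\partial_t^{k-1}\tilde n(0)$. By (14) and the inequality $\|h\|_\infty^2\lesssim\|h\|\|h\|_{H^1}$,

$$\|\mathbf w\|_\infty+\|\mathbf g\|_\infty+|\mathbf v(0)|\preceq\theta^{-\nu}H.\tag{36}$$

By (7) and (25),

$$\mathbf g_t=\mathbf f,\quad \mathbf g_x=\mathbf w_t,\quad \mathbf w_{tt}=\mathbf f_x,\quad \|\mathbf w_x-\mathbf f/d\|\preceq b^2H.\tag{37}$$

Call a function of time *negligible* if its integral over $[t_0,t]$ is $O(\theta^{-\nu}H^2)$. We write $\equiv$ for equality up to negligible terms. Since $\theta^{-\nu}H^2=\epsilon^2\Lambda^{20}\theta^{1/10-\nu}$, the following are negligible:

- time derivatives of quantities that are $O(\theta^{-\nu}H^2)$;
- terms that are $O(b^2\theta^{-\nu}H^2)$ in $L^1$ on each unit time interval, in particular terms $O(b^3H^2)$ and $O(a^3H^2)$.

*Step 1: the commutator.* We have $S=(k+1)\mathcal C_t\mathbf n+R$. Each term of $R$ contains at least two derivatives of $\tilde n$, of orders at most $k-1$ and of total order $k+1$. So $\|R\|\preceq bH_{k-1}$ by (17).

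The horizontal part of $r_x$ is odd in $f$. Hence each term of the horizontal part of $R$ contains either a derivative of $s$, or at least three factors among $f$ and its derivatives. That part is therefore $O(b^2H_{k-1})$ in $L^2$. The vertical part of $\mathbf n$ is $O(bH)$ by (25). Thus

$$\int\mathbf n\cdot R=O(b^2HH_{k-1})\equiv0.$$

By (5),

$$\mathbf n\cdot\mathcal C_t\mathbf n=-\frac{N_t}{N^2}(|\mathbf n|^2-\sigma^2)-\frac2N\,\sigma\,\tau_t\cdot\mathbf n.$$

Here $N_t=O(b^2)$, $\tau_t=f_t/T+O(b^2)$ and $\|\sigma\|\preceq bH$. Hence (19) gives

$$\dot E_k\equiv-\kappa|\mathbf v(1)|^2+\int\chi\frac{|\mathbf f|^2}d+(2k+1)\int\frac{\sigma\,f_t\cdot\mathbf f}{T^2},\qquad \chi=(k+\tfrac12)\frac{d\,N_t}{T^2}.\tag{38}$$

*Step 2: the axial–lateral term.* We use the difference of the wave speeds, $1/d-1/c^2=1/T$. By (23) and (37),

$$(y\mathbf w+c^{-2}\sigma\mathbf g)_t-(\sigma\mathbf w+y\mathbf g)_x=-\frac{\sigma\mathbf f}T+h_1\mathbf w+h_2\mathbf g-\sigma(\mathbf w_x-\mathbf f/d).$$

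Multiply by $f_t/T$, which is $O(b)$ together with its first derivatives, and integrate by parts. The last term contributes $O(b^4H^2)$. Every other term, except the one containing $\sigma\mathbf f$, has three factors: one is $O(b)$, one is $O(bH)$ by Lemma 3, and one is $O(\theta^{-\nu}H)$ by (36). This includes the boundary terms and the term under the time derivative. So the last integral in (38) is negligible.

*Step 3: equipartition.* Let $\tilde\chi(x,t)$ and its first derivatives be $O(b^2)$. Multiply the identity

$$(\mathbf w\cdot\mathbf w_t)_t-(\mathbf w\cdot\mathbf f)_x=|\mathbf w_t|^2-\mathbf f\cdot\mathbf w_x$$

by $\tilde\chi$ and integrate. The left side is negligible by (22) and (36). Also $\mathsf e=\frac12(|\mathbf w_t|^2+|\mathbf f|^2/d)+O(bH^2)$ in $L^1$. With (37), this gives

$$\int\tilde\chi\,|\mathbf f|^2/d\equiv\int\tilde\chi\,\mathsf e.\tag{39}$$

By (8) and (25), we may take $\tilde\chi=\chi$. Therefore

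$$\dot E_k\equiv-\kappa|\mathbf v(1)|^2+\int\chi\,\mathsf e.$$

*Step 4: the modified energy.* Let $A(x,t)$, $B(x,t)$ and their first derivatives be $O(b^2)$, with $B=0$ at both ends. Define

$$\tilde E=E_k+\int\big(A\mathsf e+\sqrt d\,B\,\mathbf v\cdot\mathcal C\mathbf n\big)+\frac\mu2A(0,t)|\mathbf v(0)|^2.$$

Up to $O(bH^2)$ in $L^1$,

$$\mathbf v\cdot\mathcal C\mathbf n=\mathbf v\cdot\mathbf n/d,\qquad \mathbf n\cdot\mathcal C_x\mathbf n=-d'|\mathbf f|^2/d^2.$$

Differentiate $\tilde E$ using (19) and (20). The two terms containing $d'$ cancel by (39), and $A_t(0,t)|\mathbf v(0)|^2$ is negligible by (36). We obtain

$$\dot{\tilde E}\equiv-\kappa(1+A(1,t))|\mathbf v(1)|^2+\int(\chi+A_t-\sqrt d\,B_x)\,\mathsf e+\int(B_t-\sqrt d\,A_x)\frac{\mathbf v\cdot\mathbf n}{\sqrt d}.\tag{40}$$

It remains to choose $A$ and $B$. By (32),

$$\chi=\sum_{j+l\ne0}\chi_{jl}(x)\,z_j\cdot z_l+O(a^3),\qquad \|\chi_{jl}\|_\infty\lesssim(|j|+|l|)^3.$$

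The terms with $j+l=0$ are absent because $\chi$ is a time derivative. For $j+l\ne0$, solve

$$\sqrt d\,B_{jl}'=\mathrm i\Omega_{jl}A_{jl}+\chi_{jl},\qquad \sqrt d\,A_{jl}'=\mathrm i\Omega_{jl}B_{jl},\qquad B_{jl}(0)=B_{jl}(1)=0.$$

In the variable $\int_0^xd^{-1/2}$ this system has constant coefficients and a unitary propagator. Finding $A_{jl}(0)$ requires one division, by $\sin(\pi\Omega_{jl}/\alpha)$. By (11), the solution exists and has $C^1$ norm $\lesssim(|j|+|l|)^7$.

Set

$$(A,B)=\sum_{j+l\ne0}(A_{jl},B_{jl})\,z_j\cdot z_l.$$

These functions are real. By (29), (30) and $H_9\preceq b$, they and their first derivatives are $O(b^2)$. Moreover, both $\chi+A_t-\sqrt d\,B_x$ and $B_t-\sqrt d\,A_x$ are $O(a^3)$.

So the two integrals in (40) are negligible, and the first term is nonpositive. Since $\tilde E$ is comparable to $E_k$, and $E_k(t_0)\lesssim\epsilon^2$ by (21), the lemma follows. ∎

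## V. Closed-Loop Stability Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold, as they do for almost every $(\mu,c)$ with $c^2>T(1)$. Let $\kappa>0$ and $0<\delta<1/2$. There are an integer $k$ and constants $\epsilon_0,C>0$ with the following property.*

*For admissible data with $\|Z(\cdot,0)\|_{H^k}\le\epsilon\le\epsilon_0$, the closed loop (1)–(3) has a unique smooth solution with $N>0$. It exists for all $t\ge0$ if $J=0$, and at least for $0\le t\le1/|J|$ otherwise. On this time interval,*

$$\|Z(\cdot,t)\|_{H^3}\le C\epsilon\,(1+\epsilon^2t)^{-1/2+\delta},\qquad \|Z(\cdot,t)\|_{H^{k-10}}\le C\epsilon,\tag{41}$$

*and $|U(t)|\le C\epsilon^2(1+\epsilon^2t)^{-1+\delta}$ when $t\ge\epsilon^{-1/2}$.*

*Proof.* We show that, while $|J|t\le1$, the bounds (15) imply the same bounds with a constant $K_1$ independent of $K$. For $t\le t_0$ this is (21), so let $t\ge t_0$.

*Step 1: the norm of order $m$.* For $q\le m$, (14) gives

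$$a^4\Lambda^{2q}\le\epsilon^2\theta^{-4/5},\qquad a^5\Lambda^{2q}\le\epsilon^2\theta^{-5/4}.$$

Integrating (33) from $t_0$ therefore gives $\mathcal E_q\lesssim\epsilon^2$. With (16), (25) and (30), we obtain

$$|Z|_m\lesssim\epsilon,\qquad \sum_j\omega_j^{2m}|z_j|^2\lesssim\epsilon^2.\tag{42}$$

*Step 2: angular momentum and dissipation.* Consider the Hermitian $2\times2$ matrix

$$M=\sum_{1\le j\le\Lambda}\omega_j^{-1}z_j\bar z_j^{\,T}.$$

Expanding the dot products gives

$$\sum_{1\le j,l\le\Lambda}\frac{|z_j\cdot z_l|^2}{\omega_j\omega_l}=M_{11}^2+M_{22}^2+2\operatorname{Re}(M_{12}^2)\ge\tfrac12(\operatorname{tr}M)^2-2(\operatorname{Im}M_{12})^2.\tag{43}$$

The last term is controlled by $J$. Indeed, the coefficient of $w$ along $\phi_j$ is

$$\omega_j^{-1}\int w_x\psi_j=\omega_j^{-1}\Big(\hat f_j-\int F\psi_j\Big).$$

So (4), (25) and (30) give

$$J=\sum_{j\ge1}\frac{\hat f_j\wedge\hat v_j}{\omega_j}+O(a^3)=4\sum_{j\ge1}\frac{\operatorname{Im}(z_{j,1}\bar z_{j,2})}{\omega_j}+O(a^3).$$

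Similarly, $\mathcal E_0=2\sum_{j\ge1}|z_j|^2+O(a^3)$.

The errors $O(a^3)$ are $o(1/\theta)$. Since $|J|\lesssim\epsilon^2$ and $|J|t\le1$, we have $|J|\lesssim1/\theta$. By (42), $\sum_{j>\Lambda}|z_j|^2\lesssim H_0^2$. Recalling that $H_0^2=\Lambda^{36}/\theta$, we conclude that

$$\mathcal E_0\lesssim\Lambda\operatorname{tr}M+H_0^2,\qquad \Lambda|\operatorname{Im}M_{12}|\lesssim H_0^2.$$

Combine these bounds with (35) and (43). There is $c_1>0$ such that, for every sufficiently large $K_0$,

$$\mathcal E_0\ge K_0H_0^2\quad\Longrightarrow\quad\mathcal D_0\ge c_1\Lambda^{-36}\mathcal E_0^2\ge c_1K_0^2H_0^2/\theta.\tag{44}$$

Neither $c_1$ nor the threshold for $K_0$ depends on $K$.

*Step 3: decay.* Choose $K_0\ge1$ so large that (44) holds, that $c_1K_0^2>2K_0+1$, and that $\mathcal E_0\le K_0H_0^2$ at $t=t_0$. We have $Q_0=o(H_0^2)$, and the error in (33) for $q=0$ is $o(H_0^2/\theta)$.

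Suppose that $\mathcal E_0-Q_0$ reaches $2K_0H_0^2$. At the first such time, (33) and (44) give

$$\frac d{dt}(\mathcal E_0-Q_0)<-\frac{2K_0H_0^2}\theta\le\frac d{dt}(2K_0H_0^2),$$

which is impossible. Hence $\mathcal E_0\lesssim H_0^2$. By (25), $\|Z\|\lesssim H_0$.

*Step 4: closing the argument.* By Lemma 6, (14) and (16), $|Z|_k^2\preceq\theta^{-\nu}H^2$. So $|Z|_k\le H$ for small $\epsilon$.

Interpolate the Sobolev norms between the orders $0$ and $m$, and between $m$ and $k$. By (16), this gives $|Z|_q\le K_1H_q$ for all $q\le k$, with $K_1$ independent of $K$.

Take $K=2K_1$, and then $\epsilon_0$ small. By continuity and the continuation criterion, the solution exists and satisfies (15) as long as $|J|t\le1$.

Finally, $H_3=\epsilon(1+\epsilon^2t)^{-(m-3)/(2m+36)}$, and $|U|\lesssim|X|_1\preceq1/\theta$ for $t\ge t_0$. The stated rates follow when $m$ is large in terms of $\delta$. ∎

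**Remark 2.** If $J=0$, the lateral displacement decays uniformly at the rate in (41), by (7). The quantity $\int u_t+\mu u_t(0,t)+\kappa u(1,t)$ is conserved. So $u$ converges uniformly to this quantity divided by $\kappa$, which fixes the final depth of the payload.

The next theorem shows that neither the condition $J=0$ nor the exponent $1/2$ can be improved.

**Theorem 2.**

1. *Let $U$ be any input. No classical solution of (1)–(2) with $J\ne0$ satisfies $\|Z(\cdot,t)\|_{H^1}\to0$. In fact, $|J|\lesssim\|Z(\cdot,t)\|_{H^1}^2$ whenever the right side is small.*
2. *Consider a solution from Theorem 1 with $J=0$ and $(w,w_t)(\cdot,0)\not\equiv0$. Then*

$$\int_0^\infty\|Z(\cdot,t)\|_{H^3}^2\,dt=\infty.\tag{45}$$

*In particular, no bound $\|Z(\cdot,t)\|_{H^3}\le Ct^{-1/2-\delta}$ with $\delta>0$ holds.*

*Proof.* For small $\|Z\|_{H^1}$, (7) gives $\|w\|_\infty\lesssim\|f\|$. Part 1 follows from (4) and the conservation of $J$.

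For part 2, write $f=\varsigma w_x$ with $\varsigma=(c^{-2}+N^{-1})^{-1}$, and put

$$W=\frac12\int(|w_t|^2+\varsigma|w_x|^2)+\frac\mu2|w_t(0)|^2.$$

Then

$$\dot W=\frac12\int\varsigma_t|w_x|^2\ge-C\|N_t\|_\infty W.$$

Since $W(0)>0$ and $W(t)\to0$, the function $\|N_t\|_\infty$ is not integrable in time.

On the other hand, $s_{tx}=u_{ttt}$ gives

$$\|N_t\|_\infty\lesssim\|\partial_tX\|+\|\partial_t^2X\|+\|Z\|_{H^3}^2.$$

For $q=1,2$, the function $\partial_t^qX$ solves (23) with the single input $h_2=\partial_t^{q+1}P$, and $\|h_2\|\lesssim\|Z\|_{H^3}^2$. Dividing (24) by $\sqrt V$ and integrating gives

$$\int_0^\infty\|\partial_t^qX\|\,dt\lesssim\epsilon+\int_0^\infty\|Z\|_{H^3}^2\,dt.$$

If the integral in (45) were finite, $\|N_t\|_\infty$ would therefore be integrable, a contradiction. ∎

**Remark 3.** For $J\ne0$, the two theorems give $|J|\lesssim\|Z\|_{H^3}^2\lesssim|J|^{1-2\delta}$ at time $1/|J|$.

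## VI. Conclusion and Future Work

The linearized hanging cable cannot be stabilized by a vertical force. For the nonlinear Hookean cable with almost every mass and stiffness in the range of Lemma 1, and for small smooth data, angular momentum is the only obstruction. When it vanishes, a passive dashpot that uses no model information brings the cable to rest, with sharp decay exponent $1/2$.

Three questions remain open. For $J\neq0$ we do not describe the motion after time $1/|J|$, although (34) suggests convergence to a steadily whirling mode. The constants are not explicit, and Lemma 1 does not decide whether a given numerical pair $(\mu,c)$ satisfies the assumptions. Finally, the time-varying length and the ocean current of [2] are not included.

## Appendix

**Proof of Lemma 1.** In this appendix $O(\cdot)$ has its usual meaning.

*Step 1: one analytic function gives all frequencies.* Let $\psi(x;\omega)$ solve $-d\psi''=\omega^2\psi$ with $\psi(1)=1$ and $\psi'(1)=0$. Let $\Theta$ be the continuous argument of $\psi(0)+\mathrm i\psi'(0)$, with $\Theta=0$ at $\omega=0$. The Wronskian identity gives

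$$\frac{\partial\Theta}{\partial(\omega^2)}=\frac{\int\psi^2/d}{\psi(0)^2+\psi'(0)^2}>0,$$

and $\Theta\to\infty$ as $\omega\to\infty$. So the inverse function $\hat\omega(\vartheta,c)$ is real analytic on $(0,\infty)^2$, and $\partial_\vartheta\hat\omega\to\infty$ as $\vartheta\to0$. By (10),

$$\omega_j=\hat\omega(\vartheta+(j-1)\pi,\,c),\qquad\vartheta=\operatorname{arccot}\mu,\quad j\ge1.\tag{46}$$

Fix $c$ and a nontrivial finite integer combination of the $\omega_j$, $j\ge1$. Let $j_0$ be its lowest index. By (46), the combination extends analytically to $\vartheta>-(j_0-1)\pi$, and its derivative is unbounded at the left endpoint. It is therefore not constant. Since $\alpha$ does not depend on $\mu$, the following holds for all but countably many $\mu$:

$$\text{no nontrivial integer combination of }\omega_1,\omega_2,\dots\text{ lies in }\alpha\mathbb Z.\tag{47}$$

*Step 2: asymptotics.* Put $\eta(x)=\int_0^x\sqrt{1+c^2/T}$, so that $\alpha=\pi c/\eta(1)$. Fix $\mu$ and a compact interval of values of $c$. The Liouville–Green expansion [21, Ch. 10] gives

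$$\omega_{p+1}=\alpha p+\delta_p,\qquad \delta_p=\sum_{i=1}^3\beta_ip^{-i}+O(p^{-4}),\tag{48}$$

$$\psi(x;\omega_{p+1})=\operatorname{Re}\big[A_p(x,c)\,e^{\mathrm i\pi p(\eta(x)/\eta(1)-1)}\big].\tag{49}$$

Here $\pi\beta_1-\sqrt{d(0)}/\mu$ does not depend on $\mu$. The functions $\delta_p$ and $A_p$ are bounded in $C^8$ with respect to $(x,c)$, uniformly in $p$, and $A_p(1,c)\to1$ uniformly. The derivative bounds hold because the expansion can be taken to any order, while each derivative of its remainder costs only a fixed power of $\omega$.

For finitely many $p$, we may take $A_p$ to be $\psi(x;\omega_{p+1})$ divided by the exponential in (49). So, given $\epsilon'>0$, we can arrange that $|A_p(1,c)-1|\le\epsilon'$ for all $p\ge0$.

*Step 3: Assumption 1.* Fix $c$. Exclude the countably many $\mu$ for which (47) fails or $\beta_1=0$. By (48), for large $p$ the sequence $\delta_p/\beta_1$ is positive, decreasing and convex. The sequence and its first and second differences have sizes comparable to $p^{-1}$, $p^{-2}$ and $p^{-3}$, respectively.

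Suppose (12) fails for every $c_0$. Then there is a sequence of unpaired quadruples whose frequency sums are $o((\max|j_i|)^{-3})$. Pass to a subsequence in which each index has a fixed sign and is either constant or divergent.

By (48), the frequencies of the constant indices sum to an element of $\alpha\mathbb Z$. By (47), these indices cancel in pairs. The signed sum of the numbers $p_i=|j_i|-1$ over the divergent indices is then eventually zero. With zero or two divergent indices, the quadruple would be paired. So all four diverge, and after relabeling one of two cases holds.

- If $p_1+p_2+p_3=p_4$, monotonicity gives $|\delta_{p_1}+\delta_{p_2}+\delta_{p_3}-\delta_{p_4}|\gtrsim1/p_4$.
- If $p_1+p_2=p_3+p_4$ with $\{p_1,p_2\}\ne\{p_3,p_4\}$, then $\delta_{p_1}+\delta_{p_2}-\delta_{p_3}-\delta_{p_4}$ is, up to sign, a nonempty sum of second differences. Its modulus is $\gtrsim(\max p_i)^{-3}$.

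Both cases contradict the choice of the sequence, so (12) holds.

If (11) failed along a sequence, (47) would force both indices to diverge. The distance in (11) would then be $|\delta_p+\delta_{p'}|$, or $|\delta_p-\delta_{p'}|$ with $p\ne p'$. Both are $\gtrsim\max(p,p')^{-2}$, a contradiction. So Assumption 1 holds.

*Step 4: a lower bound for derivatives of $G_{jl}$.* Fix $\mu$ and a compact interval $I\subset\{c>0:\ c^2>T(1)\}$. For $j\ge l\ge1$ put

$$\lambda=j+l-2,\qquad \varrho_0=\frac{j-l}\lambda\in[0,1],\qquad \tilde G(c)=\frac{G_{jl}}{\mu\xi\,\psi_j(1)\psi_l(1)}.$$

By (49), $|\psi_j(1)|\gtrsim1$, so $|G_{jl}|\gtrsim|\tilde G|$. We claim that, for large $\lambda$ and all $c\in I$,

$$\max_{0\le i\le4}\lambda^{-i}|\partial_c^i\tilde G|\gtrsim\lambda^{-1},\qquad \max_{0\le i\le5}\lambda^{-i}|\partial_c^i\tilde G|\lesssim1.\tag{50}$$

Insert (48) and (49) into (13). Then $\tilde G$ is the sum of four integrals $\int\mathcal A_\varrho e^{\mathrm i\lambda\Phi_\varrho}$ and their complex conjugates, where $\varrho=1,-1,\varrho_0,-\varrho_0$ and

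$$\Phi_\varrho=\pi\,\frac{x-\varrho\eta(x)}{\eta(1)}+\pi\varrho.$$

The amplitudes are bounded in $C^8$, which gives the upper bound in (50). At $x=1$ they equal $\mathcal A_*(1+O(\epsilon'))$, with a common factor satisfying $|\mathcal A_*|\gtrsim1$.

Extend $T$ affinely to a slightly larger interval $\mathcal I$ that contains $[0,1]$ in its interior. On $\mathcal I$ we have $\eta'>1$ and $\eta''<0$. Hence only $\Phi_{\varrho_0}$ can have a stationary point. There are two cases.

- $\Phi_{\varrho_0}$ has a stationary point $x_*\in\mathcal I$. Then $\varrho_0=1/\eta'(x_*)\gtrsim1$, so $|\Phi_{\varrho_0}''|\gtrsim1$ on $\mathcal I$.
- It has none in $\mathcal I$. Then $|\Phi_{\varrho_0}'|\gtrsim1$ on $[0,1]$.

In both cases, integration by parts or van der Corput's lemma [22, Ch. VIII] gives, for all four phases,

$$\Big|\int he^{\pm\mathrm i\lambda\Phi_\varrho}\Big|\lesssim\lambda^{-1/2}\|h\|_{C^1}.\tag{51}$$

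Put $\Psi_\varrho=\partial_c\Phi_\varrho$. For every $\varrho$,

$$\Psi_\varrho(0)=0,\qquad \Psi_\varrho(1)=\Psi_e:=-\pi\,\partial_c\eta(1)/\eta(1)^2<0.$$

We have $c\,\partial_c\eta'=\eta'-1/\eta'$. Hence $\bar q:=c\,\partial_c\eta(1)/\eta(1)$ lies in $(0,1)$, and

$$-\frac{c\,\eta(1)}\pi\,\Psi_\varrho'=\varrho\,(\eta'-1/\eta')+(1-\varrho\eta')\,\bar q.$$

The right side is affine in $\varrho$. It equals $\bar q$ at $\varrho=0$ and exceeds $1-1/\eta'$ at $\varrho=1$. Therefore $-\Psi_{\varrho_0}'\gtrsim1$ on $\mathcal I$.

We now build a differential operator in $c$ that removes the stationary point and the end $x=0$, and keeps one term from $x=1$. At a given $c\in I$, define the polynomial

$$\Pi(\Psi)=\Psi(\Psi+\Psi_e)(\Psi^2-\Psi_*^2),\qquad\Psi_*=\Psi_{\varrho_0}(x_*).$$

Omit the last factor if there is no stationary point.

The quotients $\Pi(\pm\Psi_\varrho)/\Phi_\varrho'$ extend to smooth functions with uniform bounds. All of them vanish at $x=0$, and those with the minus sign vanish at $x=1$. Let $L$ be the value of $\Pi(\Psi_{\varrho_0})/\Phi_{\varrho_0}'$ at $x=1$. Then $|L|\gtrsim1$. This is immediate if there is no stationary point. Otherwise, $(\Psi_e-\Psi_*)/\Phi_{\varrho_0}'(1)$ is a ratio of averages of $\Psi_{\varrho_0}'$ and $\Phi_{\varrho_0}''$, and $\Psi_e+\Psi_*\le\Psi_e/2$ when $\mathcal I$ is close to $[0,1]$.

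Apply $\Pi((\mathrm i\lambda)^{-1}\partial_c)$ to $\tilde G$, with the coefficients of $\Pi$ frozen at the given $c$. Each amplitude is multiplied by $\Pi(\pm\Psi_\varrho)$, up to an error that is $O(\lambda^{-1})$ in $C^1$. Integrate the main terms by parts once, and apply (51) to all remaining integrals. Since $\Phi_\varrho(1)=\pi/\eta(1)$ for every $\varrho$,

$$\lambda\big|\Pi((\mathrm i\lambda)^{-1}\partial_c)\tilde G\big|=|\mathcal A_*|\,\big|L\Sigma+O(\epsilon')\big|+O_{\epsilon'}(\lambda^{-1/2}).$$

Here, with $\eta_1=\eta'(1)$, and by continuity if $\varrho_0\eta_1=1$,

$$\Sigma=\sum_\varrho\frac{1-\varrho_0\eta_1}{1-\varrho\eta_1}=\frac{2\big((1+\varrho_0^2)\eta_1^2-2\big)}{(\eta_1^2-1)(1+\varrho_0\eta_1)}.$$

The condition $c^2>T(1)$ says that $\eta_1^2>2$, so $\Sigma\gtrsim1$. Taking $\epsilon'$ small and then $\lambda$ large proves (50).

*Step 5: Assumption 2.* By (50), $I$ splits into $O(\lambda^2)$ intervals, on each of which $|\partial_c^i\tilde G|\gtrsim\lambda^{i-1}$ for one fixed $i\le4$.

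We use the sublevel estimate of [23]. If a real function satisfies $|h^{(i)}|\ge M_0$ on an interval, with $i\ge1$, then the set $\{|h|\le\varepsilon\}$ there has measure at most $C_i(\varepsilon/M_0)^{1/i}$.

So the set $\{|\tilde G|\le\lambda^{-17}\}$ has measure $O(\lambda^{-5})$ in each of our intervals. For large $\lambda$, it misses those with $i=0$. Its total measure is therefore $O(\lambda^{-3})$. There are $O(\lambda)$ pairs $(j,l)$ for each $\lambda$. By the Borel–Cantelli lemma, for almost every $c\in I$ we have $|G_{jl}|\gtrsim(j+l)^{-17}$ for all but finitely many pairs.

It remains to show that each $G_{jl}$ vanishes only on a null set. With $\omega_j$ and $\omega_l$ given by (46), define

$$\hat G_{jl}(\vartheta,c)=\int(\sin\vartheta\sin\xi x+\xi\cos\vartheta\cos\xi x)\frac{\psi(x;\omega_j)\psi(x;\omega_l)}{T^2}\,dx.$$

This function is real analytic on $(0,\infty)^2$. For $\vartheta=\operatorname{arccot}\mu$ it is a nonzero multiple of $G_{jl}$. Moreover,

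$$\hat G_{jl}(\vartheta+\pi,c)=-\hat G_{j+1,l+1}(\vartheta,c).$$

If $\hat G_{jl}$ vanished on a set of positive measure, it would vanish identically. So would $\hat G_{j+i,l+i}$ for every $i\ge0$, which contradicts (50).

The parameter sets defined by the two assumptions are Borel, so Fubini's theorem completes the proof. ∎

## References

[1] M. Böhm, M. Krstic, S. Küchler and O. Sawodny, "Modeling and boundary control of a hanging cable immersed in water," *J. Dyn. Syst. Meas. Control*, 136, 2014.

[2] J. Wang and M. Krstic, "Vibration suppression for coupled wave PDEs in deep-sea construction," arXiv:1911.08455.

[3] G. Bastin and J.-M. Coron, *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*, Birkhäuser, 2016.

[4] J.-M. Coron, R. Vazquez, M. Krstic and G. Bastin, "Local exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping," *SIAM J. Control Optim.*, 51, 2013.

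[5] "Global classical solutions to quasilinear hyperbolic systems with large initial gradients and dissipative boundary feedback," arXiv:2612.50080.

[6] B. Rao and Q. Zhang, "Polynomial stability for weakly coupled system with partial controls," arXiv:2604.00521.

[7] J.-M. Coron, O. Glass and Z. Wang, "Exact boundary controllability for 1-D quasilinear hyperbolic systems with a vanishing characteristic speed," arXiv:0902.2568.

[8] C. Zhang, "Internal control of systems of semilinear coupled 1-D wave equations," arXiv:1705.01383.

[9] J. M. Ball and M. Slemrod, "Feedback stabilization of distributed semilinear control systems," *Appl. Math. Optim.*, 5, 1979.

[10] Y. Fujino, P. Warnitchai and B. M. Pacheco, "Active stiffness control of cable vibration," *J. Appl. Mech.*, 60, 1993.

[11] A. Soffer and M. I. Weinstein, "Resonances, radiation damping and instability in Hamiltonian nonlinear wave equations," *Invent. Math.*, 136, 1999.

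[12] D. Bambusi and S. Cuccagna, "On dispersion of small energy solutions to the nonlinear Klein Gordon equation with a potential," *Amer. J. Math.*, 133, 2011.

[13] J. Chu, J.-M. Coron and P. Shang, "Asymptotic stability of a nonlinear Korteweg–de Vries equation with critical lengths," *J. Differential Equations*, 259, 2015.

[14] M. Ghisi, M. Gobbino and A. Haraux, "Quantization of energy and weakly turbulent profiles of the solutions to some damped second order evolution equations," arXiv:1701.08604.

[15] F. Gazzola and A. Soufyane, "Long-time behavior of partially damped systems modeling degenerate plates with piers," *Nonlinearity*, 34, 2021.

[16] J. Shatah, "Normal forms and quadratic nonlinear Klein–Gordon equations," *Comm. Pure Appl. Math.*, 38, 1985.

[17] J. K. Hunter, M. Ifrim, D. Tataru and T. K. Wong, "Long time solutions for a Burgers–Hilbert equation via a modified energy method," *Proc. Amer. Math. Soc.*, 143, 2015.

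[18] Y. Guo and I. Tice, "Almost exponential decay of periodic viscous surface waves without surface tension," *Arch. Ration. Mech. Anal.*, 207, 2013.

[19] S. S. Antman, *Nonlinear Problems of Elasticity*, 2nd ed., Springer, 2005.

[20] T.-T. Li and W.-C. Yu, *Boundary Value Problems for Quasilinear Hyperbolic Systems*, Duke Univ. Math. Ser. V, 1985.

[21] F. W. J. Olver, *Asymptotics and Special Functions*, Academic Press, 1974.

[22] E. M. Stein, *Harmonic Analysis*, Princeton Univ. Press, 1993.

[23] A. Carbery, M. Christ and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, 12, 1999.
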